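# Conditioning-Free Linear Convergence of Distributed Node Selection in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node selection is most useful when the nodes of a sensor network are redundant, that is, when their joint covariance matrix is nearly singular. This is also when iterative solvers are usually slowest. We ask whether the Non-Smooth Distributed Adaptive Signal Fusion (NS-DASF) algorithm of Hovine and Bertrand shares this weakness. We show that in fully-connected networks, NS-DASF with a node selection penalty converges globally at a linear rate that depends only on the number of nodes and on one ratio between signal powers and the penalty weight. The covariance matrix may be singular. For single-output filters, such a rate holds if and only if some node is adjacent to all others. In all other networks the worst-case error after $r$ rounds is of order $1/r$. The constant in the linear rate is necessarily exponential in the number of nodes. A small modification makes it polynomial in every connected network, while increasing the worst-case signal traffic per node by less than one half.

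## I. Introduction

The nodes of a wireless sensor network spend much of their energy on communication. When several nodes observe almost the same signals, some can stop transmitting at little cost in accuracy. A common way to choose them is to add a group-sparse penalty to the design problem of the network's spatial filter. The redundancy that makes this worthwhile also makes the problem ill-conditioned, and in a distributed solver each extra iteration costs transmissions.

The Distributed Adaptive Signal Fusion (DASF) algorithm [2] computes spatial filters from compressed signals. In each iteration, one node redesigns its own filter and remixes the outputs of the others. Hovine and Bertrand [1] extended it to non-smooth penalties, with node selection as the main application. Their analysis of this NS-DASF algorithm concerns convergence to stationary points. Their experiments suggest a linear rate, but no rate is proved. We ask whether there is a linear rate that survives as the covariance matrix approaches singularity, and in which networks.

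Existing theory does not settle this. Linear rates for group-sparse problems, and for the related Dykstra algorithm, are usually derived from error bounds [3]–[5], whose constants depend on the geometry of the instance. Without such constants, the standard rate of block methods is $O(1/r)$ [6]. The closest relative of NS-DASF is Pang's version of Dykstra's algorithm, which also projects onto previously found supporting halfspaces. Pang proves an $O(1/r)$ rate [7], and linear convergence for polyhedral sets [8]. Fully corrective conditional gradient methods have an asymptotic linear rate under non-degeneracy assumptions, including injectivity on the optimal atoms [9].

Our analysis uses the classical fact that linearizing a smooth constraint causes only a second-order error. This underlies the linear rates of centralized methods that renew their whole linearization at each step [10], [11, Sec. 2.3]. NS-DASF renews only one node at a time, and it forgets every node that it switches off.

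We make three contributions. Firstly, we prove a global linear rate for unmodified NS-DASF with no assumption on rank, uniqueness or non-degeneracy. Secondly, we characterize the networks in which this rate holds for single-output filters, and show that coordinate descent has no such rate. Finally, we give a variant with polynomial constants in all connected networks, together with examples showing how far the constants can be improved.

Section II states the problem and Section III describes the algorithms. Section IV proves the rates, Section V gives the worst-case examples, and Section VI discusses the scope of the results.

## II. Problem Statement

### A. The Node Selection Problem

A connected network has $K\ge2$ nodes. Node $k$ observes an $M_k$-channel signal $y_k$ and holds the block $X_k\in\mathbb R^{M_k\times Q}$ of a filter $X$. The stacked signal is $y$, and $\|\cdot\|$ is the Frobenius norm. For $\lambda>0$, we minimize
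$$
L(X)=f(X)+\lambda\|X\|_{2,1},\qquad \|X\|_{2,1}=\sum_k\|X_k\|. \tag{1}
$$
Node $k$ is *active* if $X_k\neq0$.

**Assumption 1 (Convexity and per-node smoothness).** The function $f$ is non-negative, convex and differentiable. For each $k$, the partial gradient $\nabla_kf$ is $\beta$-Lipschitz in $X_k$.

The main example is the sparse Wiener filter, with
$$
f(X)=\tfrac12\,\mathbb E\|X^Ty-d\|^2 \tag{2}
$$
for a target signal $d$. Here $\beta$ need only bound the eigenvalues of the per-node covariance matrices $\mathbb E[y_ky_k^T]$. Correlations between nodes are unrestricted. As in [1], we assume stationary signals, exact statistics and exact local solutions.

### B. Conditioning-Free Rates

Let $X^0$ be the initial filter, with $L_0=L(X^0)>0$. Fix a minimizer $X^\star$, let $L^\star=L(X^\star)$, and define
$$
\kappa=\frac{\beta L_0}{\lambda^2},\qquad \kappa^\star=\frac{\beta\|X^\star\|_{2,1}}{\lambda}.
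$$
Since $f\ge0$,
$$
L(Z)\le L_0\ \Longrightarrow\ \|Z\|_{2,1}\le L_0/\lambda, \tag{3}
$$
so $\kappa^\star\le\kappa$. For (2) with $X^0=0$, we have $\kappa=\beta\,\mathbb E\|d\|^2/(2\lambda^2)$, which involves only signal powers and $\lambda$.

A *round* consists of $K$ iterations in which each node updates once. Write
$$
e_r=L(X^{rK})-L^\star,\qquad \Delta_r=e_{r-1}-e_r .
$$
An algorithm has a *conditioning-free linear rate* on a network if, for every $\bar\kappa$, there is a constant $A$ with the following property. For all problems and initial filters with $\kappa\le\bar\kappa$, and all $\varepsilon\in(0,1)$, it reaches $e_r\le\varepsilon L_0$ within $A\ln(2/\varepsilon)$ rounds.

## III. The NS-DASF Algorithm and a Guarded Variant

### A. NS-DASF

In iteration $i$, the updating node $q$ is the root of a spanning tree containing all of its links. Deleting $q$ splits the tree into branches. From each branch $\mathcal B$, node $q$ receives the fused signal $\sum_{k\in\mathcal B}(X_k^{i-1})^Ty_k$. The new filter $X^i$ is any minimizer of $L$ over the linear subspace
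$$
\{Z:\ Z_q\text{ arbitrary},\ \ Z_k=X_k^{i-1}G_{\mathcal B}\text{ for }k\in\mathcal B,\ \ G_{\mathcal B}\in\mathbb R^{Q\times Q}\}. \tag{4}
$$
This is the algorithm of [1] applied to (1). The subspace contains $X^{i-1}$, so the cost never increases. An inactive node stays inactive until its own update.

A *hub* is a node adjacent to all others. When a hub updates, every branch is a single node. When any other node updates, some branch contains at least two nodes.

### B. Guarded NS-DASF

Write $P_k(X)=-\nabla_kf(X)$ and $P_k^i=P_k(X^i)$. The updating node knows its own block of this gradient from its local problem.

Fix $\delta\in(0,\frac12]$ and a *closing node*, which updates last in every round. The variant changes two things.

*(i) Guard band.* After its update in iteration $\tau$, node $k$ stores $U_k=P_k^\tau$ if $\|P_k^\tau\|>(1-\delta)\lambda$. Otherwise it stores $U_k=0$.

*(ii) One unfused iteration.* When the closing node $q$ updates, every other node with $U_k\ne0$ sends it $U_k^Ty_k$, together with the small matrices needed to evaluate the cost. These signals are relayed without fusion. Node $q$ then minimizes $L$ over
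$$
\{Z:\ Z_q\text{ arbitrary},\ \ Z_k=U_kG_k\text{ for }k\ne q,\ \ G_k\in\mathbb R^{Q\times Q}\}. \tag{5}
$$

If $X_k^\tau\ne0$, then $U_k=\lambda X_k^\tau/\|X_k^\tau\|$ by optimality. If $X_k^\tau=0$, the block is still zero when the closing node updates. Hence (5) also contains the previous iterate.

**Remark 1 (Traffic).** In NS-DASF, a node sends up to $K-1$ batches of $Q$-channel samples per round. Choose the closing node as a centroid of a spanning tree, so that each branch has at most $K/2$ nodes. In the variant, a node then sends at most $K-2+K/2<\frac32(K-1)$ batches.

## IV. Convergence Rates

### A. Notation and Proof Outline

Suppose that in iteration $i$ the block $X_k$ can vary, independently of the other blocks, over all matrices with columns in some subspace. Let $\Pi$ be the orthogonal projector onto that subspace. Optimality gives
$$
\|\Pi P_k^i\|\le\lambda,\qquad \Pi P_k^i=\lambda X_k^i/\|X_k^i\|\quad\text{if }X_k^i\ne0. \tag{6}
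$$
For the updating node, $\Pi=I$. We call $\|P_k^i\|-\lambda$ the *violation* at node $k$.

The proof has three steps.

1. The excess cost is bounded by the violations, which are $O(\sqrt{\Delta_r})$ in any network.
2. After a hub updates, the violations of the active nodes are only $O(\Delta_r)$.
3. Consequently, each set of active nodes can occur in only $O(\ln(1/\varepsilon))$ rounds before accuracy $\varepsilon$ is reached.

### B. Bounds for All Topologies

The two lemmas in this subsection use standard arguments [6], [11].

**Lemma 1.** *Let $X$ minimize $L$ over a linear subspace containing $Y$. Then, for every node $k$ and every filter $Z$,*
$$
L(Y)-L(X)\ \ge\ f(Y)-f(X)+\langle P(X),Y-X\rangle\ \ge\ \frac{\|P_k(Y)-P_k(X)\|^2}{2\beta}, \tag{7}
$$
$$
L(X)-L(Z)\le\sum_k\|Z_k\|\,\big(\|P_k(X)\|-\lambda\big). \tag{8}
$$

*Proof.* Optimality along the segment from $X$ to $Y$ gives $\lambda\|Y\|_{2,1}-\lambda\|X\|_{2,1}\ge\langle P(X),Y-X\rangle$. This is the first inequality in (7).

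The convex function $f+\langle P(X),\cdot\rangle$ is minimized at $X$. A gradient step of size $1/\beta$ in block $k$, starting at $Y$, lowers it by at least $\|P_k(Y)-P_k(X)\|^2/(2\beta)$. This proves the second inequality.

Finally, $t\mapsto L(tX)$ is minimized at $t=1$, so $\langle P(X),X\rangle=\lambda\|X\|_{2,1}$. Convexity of $f$ then gives $L(X)-L(Z)\le\langle P(X),Z\rangle-\lambda\|Z\|_{2,1}$, which implies (8). ∎

By (7) and the Cauchy–Schwarz inequality, both algorithms satisfy
$$
\sum_{i\text{ in round }r}\|P_k^i-P_k^{i-1}\|\le\rho_r:=\sqrt{2\beta K\Delta_r}\qquad\text{for every }k. \tag{9}
$$

**Lemma 2 (Sublinear rate).** *In every network,*
$$
e_r^2\le2K\kappa L_0\Delta_r\qquad\text{and}\qquad e_r\le(1+2K\kappa)L_0/r. \tag{10}
$$

*Proof.* Each node has $\|P_k\|\le\lambda$ at its own update. By (9), its violation at the end of the round is at most $\rho_r$. Now (8) with $Z=X^\star$ and (3) give $e_r\le L_0\rho_r/\lambda$, which is the first claim.

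It follows that $e_re_{r-1}=e_r^2+e_r\Delta_r\le(1+2K\kappa)L_0\Delta_r$. Thus, as long as $e_r>0$, the quantity $1/e_r$ grows by at least $1/((1+2K\kappa)L_0)$ per round. ∎

### C. Linear Convergence (in Networks with a Hub)

**Assumption 2 (Hub).** Either the network is fully connected, or $Q=1$ and each round ends with the update of a hub.

The order of the updates may otherwise change between rounds. Let $S_r$ be the set of active nodes at the end of round $r$.

**Lemma 3 (Second-order violations).** *Under Assumptions 1 and 2, NS-DASF satisfies*
$$
L(X^{rK})-L(Z)\le\frac{\beta K\|Z\|_{2,1}}{\lambda}\,\Delta_r \tag{11}
$$
*for every $Z$ whose active nodes lie in $S_r$.*

*Proof.* Let $k\in S_r$, and let $\tau$ be its update in round $r$. A node can be reactivated only at its own update, so $X_k^i\neq0$ for $\tau\le i\le rK$. We claim that
$$
\|P_k^{rK}\|^2\le\lambda^2+\rho_r^2. \tag{12}
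$$
This is immediate from (6) if $\tau=rK$, so assume $\tau<rK$.

Suppose first that $Q=1$. All blocks $X_k^i$ with $\tau\le i\le rK$ span the same line. Let $\Pi$ project onto it. By (6) at iteration $\tau$, we have $(I-\Pi)P_k^\tau=0$. Hence $\|(I-\Pi)P_k^{rK}\|\le\rho_r$ by (9). At the hub's update, (6) gives $\|\Pi P_k^{rK}\|\le\lambda$. Pythagoras' theorem yields (12).

Now let the network be fully connected and $Q$ be arbitrary. The rank of $X_k^i$ may drop during the round. Let $\Pi^i$ project onto its column space, and put $W^i=P_k^i-\lambda X_k^i/\|X_k^i\|$. Then $W^\tau=0$. For $\tau<i\le rK$, condition (6) holds with $\Pi^{i-1}$, so
$$
W^i=(I-\Pi^{i-1})P_k^i=(I-\Pi^{i-1})\big(W^{i-1}+P_k^i-P_k^{i-1}\big).
$$
Therefore $\|W^{rK}\|\le\rho_r$. Since $W^{rK}$ is orthogonal to $X_k^{rK}$, (12) follows again.

By (12), every node in $S_r$ has violation at most $\rho_r^2/(2\lambda)=\beta K\Delta_r/\lambda$. Substituting in (8) proves (11). ∎

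Lemma 3 says nothing about inactive nodes, and the active set may keep changing. We handle this by treating each possible active set separately.

**Proposition 1 (Global linear convergence).** *Under Assumptions 1 and 2, the number of rounds $r\ge1$ with $e_r>\varepsilon L_0$ is at most*
$$
2^K\Big[2+(1+K\kappa)\ln\big(1+2K\kappa/\varepsilon^2\big)\Big]. \tag{13}
$$
*If the minimizer is unique, then for all sufficiently large $r$,*
$$
e_r\le\frac{K\kappa^\star}{K\kappa^\star+1}\,e_{r-1}. \tag{14}
$$

*Proof.* Put $C=K\kappa$ and fix a set $S$ of nodes. Consider any $m\ge2$ rounds $r_1<\dots<r_m$ with $S_{r_j}=S$ and $e_{r_j}>\varepsilon L_0$. They need not be consecutive. Let $Z$ minimize $L$ among the filters that vanish outside $S$, and set
$$
h_j=L(X^{r_jK})-L(Z)\in[0,L_0].
$$
Since $L(Z)\le L_0$, (3) and (11) give $h_j\le C\Delta_{r_j}$. Monotonicity of the cost gives $\Delta_{r_j}\le h_{j-1}-h_j$ for $j\ge2$. Hence $h_j\le\frac{C}{1+C}h_{j-1}$. Combining this with (10),
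$$
\frac{\varepsilon^2L_0}{2C}<\Delta_{r_m}\le h_{m-1}\le\Big(\frac C{1+C}\Big)^{m-2}L_0 .
$$
As $\ln(1+1/C)\ge1/(1+C)$, the number $m$ is at most the bracket in (13). Summing over the $2^K$ sets proves (13).

If the minimizer is unique, the bounded iterates converge to it. Eventually $S_r$ contains all of its active nodes. Then (11) gives $e_r\le K\kappa^\star\Delta_r$, which is (14). ∎

### D. Networks without a Hub

Without a hub, one small eigenvalue is enough to destroy the linear rate.

**Proposition 2 (Lower bound).** *Suppose that the network has no hub. For every $t\ge1$, there are an initial filter and a problem (1)–(2) with $M_k=Q=1$, positive definite covariance, $L_0\le2K$ and $\kappa\le2K$, such that after $t$ iterations of NS-DASF,*
$$
L(X^t)-L^\star\ge\frac1{64K^3t}.
$$
*This holds for every choice of updating nodes and spanning trees.*

*Proof.* Let $v$ be the unit vector with entries $v_k=\alpha\,(k-\frac{K+1}2)$, where $\alpha^2=12/(K^3-K)$ and $\alpha>0$. It is orthogonal to the all-ones vector $\mathbf 1$. Set
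$$
\mu=\frac{\alpha^2}{96t},\quad R=\mathbb E[yy^T]=I-(1-\mu)vv^T,\quad d=2\cdot\mathbf 1^Ty,\quad\lambda=1,\quad x^0=\mathbf 1+v.
$$
Write $\|z\|_R^2=z^TRz$. Since $R\mathbf 1=\mathbf 1$,
$$
L(x)=\tfrac32K+\tfrac12\|x-\mathbf 1\|_R^2+\big(\|x\|_1-\mathbf 1^Tx\big).
$$
Thus $x^\star=\mathbf 1$, and the initial excess cost is $\mu/2$. We may take $\beta=1$, so $\kappa=L_0\le2K$.

By monotonicity, every iterate satisfies $\|x-\mathbf 1\|_R^2\le\mu$. Writing $x=\mathbf 1+cv+w$ with $w\perp v$, we obtain $\|w\|\le\sqrt\mu\le\alpha/2$ and $\|x-\mathbf 1\|\le1$.

Consider the step $z$ taken from such an iterate. Two nodes $k\neq l$ share a branch and are multiplied by the same factor. Therefore $z$ is orthogonal to the vector $g$ with $g_k=x_l$, $g_l=-x_k$ and all other entries zero. We have $\|g\|^2\le(\sqrt2+1)^2<6$ and
$$
|g^Tv|=|v_k-v_l+w_lv_k-w_kv_l|\ge\alpha/2.
$$
Bessel's inequality now gives
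$$
\|z\|_R^2\ge\|z\|^2-(v^Tz)^2\ge\frac{(g^Tv)^2}{\|g\|^2}\|z\|^2\ge\frac{\alpha^2}{24}\|z\|^2 .
$$
By the first inequality in (7), the step lowers the cost by at least $\frac12\|z\|_R^2$. The total decrease is at most $\mu/2$, so the squared step lengths sum to at most $24\mu/\alpha^2=1/(4t)$.

Hence $\|x^t-x^0\|\le\frac12$ and $\|x^t-\mathbf 1\|\ge\frac12$. The excess cost is therefore at least $\mu/8\ge1/(64K^3t)$. ∎

**Remark 2 (Related methods).** The proof uses only that each step minimizes over a convex set containing the current point, and scales two coordinates by a common factor. It therefore applies to coordinate descent with $K\ge3$. With $K$ replaced by the number of channels, it also applies to fully-connected NS-DASF with the channel-wise $\ell_1$ penalty, as soon as two nodes each have at least two channels. The linear rate thus relies on both the remixing step and the node-wise norm.

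### E. Extension to Arbitrary Network Topologies

**Proposition 3 (Guarded NS-DASF).** *Under Assumption 1, in every connected network and for every $Q$, guarded NS-DASF satisfies*
$$
e_r\le\frac{K\kappa^\star}{K\kappa^\star+2\delta}\,e_{r-1}\qquad\text{for all }r\ge1. \tag{15}
$$
*If $\|P_k(X^\star)\|\le(1-2\delta)\lambda$, then node $k$ sets $X_k=U_k=0$ in every round*
$$
r\ge1+\Big(1+\frac{K\kappa^\star}{2\delta}\Big)\ln\Big(1+\frac{2\kappa}{\delta^2}\Big).
$$

*Proof.* At the end of round $r$, the closing node has non-positive violation. Let $k$ be another node, updated in iteration $\tau$ of that round.

If $U_k\ne0$, let $\Pi$ project onto its column space. Then $(I-\Pi)P_k^\tau=0$, and $\|\Pi P_k^{rK}\|\le\lambda$ by (5) and (6). So (12) holds, and the violation is at most $\rho_r^2/(2\lambda)$.

If $U_k=0$, the violation is at most $\rho_r-\delta\lambda\le\rho_r^2/(4\delta\lambda)$.

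Since $\delta\le\frac12$, all violations are at most $\beta K\Delta_r/(2\delta\lambda)$. Now (8) gives $2\delta e_r\le K\kappa^\star\Delta_r$, which is (15).

For the stated values of $r$, (15) gives $e_{r-1}\le\delta^2\lambda^2/(2\beta)$. Apply (7) on the whole space with $X=X^\star$. It yields $\|P_k^\tau-P_k(X^\star)\|\le\delta\lambda$, and hence $\|P_k^\tau\|\le(1-\delta)\lambda$. Thus $U_k=0$, and $X_k^\tau=0$ by (6). ∎

### F. Main Result

**Theorem 1 (Conditioning-free convergence).** *Let Assumption 1 hold, and let the nodes update in a fixed cyclic order.*

1. *If the network is fully connected, or if it has a hub and $Q=1$, then NS-DASF reaches $e_r\le\varepsilon L_0$ within two more rounds than the bound (13).*
2. *For $Q=1$, NS-DASF has a conditioning-free linear rate if and only if the network has a hub. Without a hub, the worst-case value of $e_r/L_0$ over problems with $\kappa\le2K$ is $\Theta(1/r)$, with constants depending only on $K$.*
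3. *In every connected network and for every $Q$, guarded NS-DASF reaches $e_r\le\varepsilon e_0$ within $\lceil(1+K\kappa^\star/(2\delta))\ln(1/\varepsilon)\rceil$ rounds.*

*Proof.* For the first claim, start counting rounds after the first update of a hub. This costs at most one round, does not increase $L_0$ or $\kappa$, and makes Assumption 2 hold. Then apply Proposition 1. The second claim follows from the first, Lemma 2, and Proposition 2 with $t=rK$. The third follows from (15). ∎

For the Wiener filter, (7) gives $\frac12\mathbb E\|(X-X^\star)^Ty\|^2\le L(X)-L^\star$. All the upper bounds therefore also control the error in the filter output.

## V. Worst-Case Examples

### A. The Contraction Factor

The dependence on $K\kappa^\star$ in (14) and (15) has the correct order. To see this, we embed the equicorrelated matrix that Sun and Ye [12] used to slow down cyclic coordinate descent.

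**Proposition 4.** *For each $K\ge2$, there are problems (1)–(2) on a fully-connected network, with arbitrarily large $\kappa^\star$, that have the following property. For every $r\ge1$, there are initial filters arbitrarily close to the unique minimizer from which both algorithms, in cyclic order, satisfy*
$$
e_r\ge\Big(\frac{K\kappa^\star}{K\kappa^\star+4\pi^2}\Big)^r e_0>0 .
$$

*Proof.* Let $s,\xi_1,\dots,\xi_K$ be orthonormal signals. Take $y_k=(\xi_k,s)^T$ and $d=(1+\lambda)\sum_k\xi_k$. With $X_k=(a_k,b_k)^T$,
$$
L=\tfrac12\sum_k(a_k-1-\lambda)^2+\tfrac12\Big(\sum_kb_k\Big)^2+\lambda\sum_k\sqrt{a_k^2+b_k^2}.
$$
The minimizer is $(a,b)=(\mathbf 1,0)$. The Hessian there is $\operatorname{diag}(I,B)$ with $B=\mathbf 1\mathbf 1^T+\lambda I$. We have $\beta=1$ and $\kappa^\star=K/\lambda$.

Near the minimizer all nodes are active, so the two algorithms coincide. The update of node $q$ preserves the slopes $\theta_k=b_k/a_k$ for $k\ne q$. By the implicit function theorem, it gives $a=\mathbf 1+O(\|\theta\|)$ and
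$$
\theta_q\leftarrow-\frac1{1+\lambda}\sum_{k\ne q}\theta_k+O(\|\theta\|^2).
$$
Let $J$ be the Jacobian at $\theta=0$ of one round. If $(1+\lambda)z^{K-1}+z^{K-2}+\dots+1=0$, then $(z,\dots,z^K)$ is an eigenvector of $J$ with eigenvalue $z^K$. Multiplying this equation by $z-1$ gives $z^{-K}=1+\lambda(1-1/z)$.

As $\lambda\to0$, one root tends to $e^{2\pi\mathrm i/K}$. For small $\lambda$, this root satisfies
$$
|z|^{-2K}=1+2\lambda\big(1-\cos\tfrac{2\pi}K\big)+o(\lambda)<1+\frac{4\pi^2\lambda}{K^2}=1+\frac{4\pi^2}{K\kappa^\star}.
$$
An operator norm dominates the spectral radius, so some real $\theta\neq0$ has $\|J^r\theta\|_B\ge|z|^{Kr}\|\theta\|_B$. Start at $(a,b)=(\mathbf 1,\eta\theta)$. Taylor's theorem gives $\liminf_{\eta\to0}e_r/e_0\ge|z|^{2Kr}$, and the claim follows. ∎

### B. The Exponential Factor

With single-channel nodes in a fully-connected network, NS-DASF is an active-set method with a round-robin entering rule. Exponential lower bounds for that rule are known for the simplex method [13], and have been transferred to Wolfe's method [14]. The same phenomenon occurs here with bounded $\kappa$.

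**Proposition 5.** *For $K=3n$ with $n\ge2$, there is a problem (1)–(2) on a fully-connected network with $M_k=Q=1$, $X^0=0$ and $\kappa\le5$, on which cyclic NS-DASF has*
$$
e_r\ge2^{-O(K^2)}L_0\qquad\text{for all }r<2^{K/3-1}.
$$

*Proof.* See the Appendix. ∎

The factor $2^K$ in (13) therefore cannot be replaced by $2^{o(K)}$. On the same problem, guarded NS-DASF with fixed $\delta$ reaches that accuracy in $O(K^3)$ rounds.

## VI. Discussion

The node selection penalty and NS-DASF complement each other. The penalty is curved in all directions except those that rescale individual nodes, and a hub optimizes over those directions exactly. This yields a linear rate however redundant the nodes are. Fusing signals along a tree loses some of the rescalings, and switching nodes off loses others. The two rules of the guarded variant address these two losses.

The bounds count rounds of communication. The work needed for an exact local solution may still depend on the conditioning. We have not treated hard constraints, estimated statistics, or unmodified NS-DASF with $Q>1$ in networks that have a hub but are not fully connected. The correct base of the exponential in (13) lies between $2^{1/3}$ and $2$ and remains undetermined.

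## Appendix: Proof of Proposition 5

We construct a binary counter, in the tradition of [13], [15], inside a non-negative least-squares problem. We then realize that problem with sensor signals. All $O(\cdot)$ constants are absolute.

*1) The quadratic.* Let $\omega=c\,8^n$ for a large absolute constant $c$, and let $\Gamma=\omega^{n+1}$. Level $j\in\{1,\dots,n\}$ has non-negative variables $a_j^+,a_j^-$ and, if $j\ge2$, a non-negative variable $b_j$. Define
$$
m_j=a_j^++a_j^-,\qquad m_{n+1}=0,\qquad t_j=1-2m_{j+1}\quad(0\le j\le n),
$$
$$
u_1=0,\qquad u_j=\Gamma(m_j-b_j)+t_0\quad(j\ge2),
$$
$$
F=\tfrac12\sum_{j=1}^n\omega^j\sum_{s=\pm}(a_j^s-st_j)^2+\tfrac12\sum_{j=2}^nu_j^2 .
$$
The residuals determine all variables, so $F$ is strictly convex. Its derivatives are
$$
\frac{\partial F}{\partial b_j}=-\Gamma u_j,\qquad \omega^{-j}\frac{\partial F}{\partial a_j^s}=a_j^s-st_j+\omega^{n+1-j}u_j+E_j, \tag{16}
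$$
where $E_1=-\frac2\omega\sum_lu_l$ and $E_j=\frac2\omega(a_{j-1}^+-a_{j-1}^--2t_{j-1})$ for $j\ge2$.

Fix a set $\mathcal T$ of variables, and consider the non-negative minimizer of $F$ supported in $\mathcal T$. The derivatives are non-negative for variables in $\mathcal T$, and zero for positive variables.

*2) An a priori bound.* Let $N=1+\max_jm_j$. Then $|t_j|\le2N$, and $E_j=O(N/\omega)$ for $j\ge2$.

If $u_j<0$, then $b_j=0$, so both $|u_j|$ and $\Gamma m_j$ are at most $|t_0|$. If $u_j>0$, then either $m_j=0$ and $u_j\le t_0$, or some $a_j^s$ is positive and (16) gives $u_j=O(N/\omega)$. Thus $u_j=O(N)$ and $E_j=O(nN/\omega)$ for all $j$.

When $u_j\ge0$, (16) gives $m_j\le|t_j|+2|E_j|$. In all cases, therefore, $m_j\le1+2m_{j+1}+O(nN/\omega)$. It follows that $N\le2^n(1+O(nN/\omega))$. For large $c$, we conclude that $N=O(2^n)$ and $E_j=O(\eta)$, where $\eta=n2^n/\omega$.

*3) The bits.* Put $\sigma_{n+1}=0$ and proceed downwards. Let $s_j=+$ if $\sigma_{j+1}=0$, and $s_j=-$ otherwise. Write $a_j=a_j^{s_j}$ and $\bar a_j=a_j^{-s_j}$. Set $\sigma_j=1$ if $\mathcal T$ contains $a_j$ and, for $j\ge2$, also $b_j$. Otherwise set $\sigma_j=0$.

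We show by downward induction that
$$
|m_j-\sigma_j|\le2|m_{j+1}-\sigma_{j+1}|+O(\eta).
$$
All these errors are then $O(2^n\eta)\le1/10$. In the inductive step, we may use $|s_jt_j-1|=2|m_{j+1}-\sigma_{j+1}|\le1/5$. By (16),
$$
\bar a_j>0\ \Longrightarrow\ u_j<0. \tag{17}
$$

If $\sigma_j=1$, then $u_j\le0$, and (16) forces $a_j\ge1/2$. For $j\ge2$, this gives $b_j>0$ and hence $u_j=0$. Therefore $\bar a_j=0$ and $m_j=s_jt_j-E_j$, as required.

If $\sigma_j=0$ and $j=1$, then $m_1=0$ by (17). If $\sigma_j=0$ and $j\ge2$, there are two cases.

- If $b_j=0$, then $m_j=(u_j-t_0)/\Gamma=O(\eta)$.
- If $b_j>0$, then $a_j\notin\mathcal T$ and $u_j=0$. Hence $m_j=0$ and $\Gamma b_j=t_0$.

This completes the induction. In particular, $t_0$ is within $1/5$ of $1-2\sigma_1$. We obtain three rules, of which the last two concern levels $j\geq2$.

**(R1)** If $\sigma_j=1$, then $\bar a_j=0$ and the other variables of level $j$ are positive.

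**(R2)** If $\sigma_j=0$ and $\sigma_1=0$, then $m_j=0$. Otherwise $b_j=0$ and $u_j\ge t_0\ge4/5$. By (16), both $a$-variables would then have positive derivatives, contradicting $m_j>0$.

**(R3)** If $\sigma_j=0$ and $\sigma_1=1$, then $b_j=0$, since $t_0<0$. If moreover $a_j\in\mathcal T$, then $a_j>0$. Otherwise (16) gives $u_j>0$, so $\bar a_j=0$ by (17), and then $u_j=t_0<0$.

*4) Counting.* Start at zero and offer the variables cyclically in the order
$$
a_1^+,a_1^-,\ a_2^+,a_2^-,b_2,\ \dots,\ a_n^+,a_n^-,b_n .
$$
At each step, minimize $F$ with $\mathcal T$ equal to the current support together with the offered variable. The support of a minimizer has the same bits as $\mathcal T$, since $|m_j-\sigma_j|\le1/10$ for both sets. An offer at level $j$ cannot change a higher bit. If it leaves $\sigma_j$ unchanged, it changes no bit.

Suppose that a round starts with $\sigma_1=0$, and let $j\ge2$ be the lowest other level with bit zero. By (R2), levels with bit zero have no positive $a$-variable. The round proceeds as follows.

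- The offers at level 1 set $\sigma_1=1$. By (R3), levels with bit zero now have no positive variable at all.
- The offers at levels $2,\dots,j-1$ change no bit.
- The offers of $a_j^\pm$ leave $\sigma_j=0$ and make $a_j$ positive, by (R3).
- The offer of $b_j$ sets $\sigma_j=1$ and flips $s_{j-1}$. By (R1), the newly required variable at level $j-1$ is absent from $\mathcal T$, so $\sigma_{j-1}=0$. Repeating this argument clears all lower bits.
- At a higher level with bit zero, the offered $a$-variables stay zero by (R2). The subsequent offer of its $b$-variable therefore changes no bit.

Each round thus increments $\sum_{j\ge2}\sigma_j2^{j-2}$ by one. In particular, $\sigma_1=0$ after every round $r<2^{n-1}$. At such a point, the derivative of $F$ in $a_1$ is at most $-\omega/2$, and the second derivative is $\omega+4(n-1)\le2\omega$. Hence $F$ exceeds its non-negative minimum by at least $\omega/16\ge1$.

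*5) The signals.* Write $F(x)=\frac12\|Hx-h\|^2$ with $x\in\mathbb R^{3n-1}$. By step 3, the entries of every restricted minimizer sum to less than $\nu=5n$. Put
$$
\gamma=1/\max(\nu\|H\|,\|h\|)=2^{-O(n^2)}.
$$
Let $s$ and the entries of $\xi$ be orthonormal signals. For nodes $0,\dots,3n-1$, take
$$
y_0=s,\qquad y_k=s+\nu\gamma(H^T\xi)_k,\qquad d=2s+\gamma h^T\xi,\qquad\lambda=1 .
$$
Then $\beta\le2$ and $L_0\le5/2$, so $\kappa\le5$. The cost of the filter $(w_0,w)$ is the strictly convex function
$$
L=\tfrac12(w_0+\mathbf 1^Tw-2)^2+\gamma^2F(\nu w)+|w_0|+\|w\|_1 .
$$

Let $x$ be the restricted minimizer of $F$ for $\mathcal T$. Set $w=x/\nu$ and $w_0=1-\mathbf 1^Tw>0$. At this point, $P_0=1$ and $P_k=1-\nu\gamma^2\partial_kF(x)$. Since $F(x)\le F(0)$,
$$
\nu\gamma^2|\partial_kF(x)|\le\nu\gamma^2\|H\|\|h\|\le1 .
$$
Thus $P_k\in[0,1]$ for $k\in\mathcal T$, with $P_k=1$ whenever $x_k>0$. These are the optimality conditions for $L$ on the nodes $\mathcal T\cup\{0\}$.

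Let node 0 update first in each round, followed by the others in the order of step 4. NS-DASF then reproduces the counter exactly, and $e_r\ge\gamma^2$ for all $r<2^{n-1}$. ∎
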